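# Nested Momentum with Damped Tracking: Uniformly Stable Optimization in Non-Euclidean Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent minimizes a smooth convex empirical risk at rate $O(1/T)$ and is $O(T/n)$-uniformly stable for every sample size $n$. Outside Euclidean space, the known stable methods pay a factor $\log n$ in the rate, and Attia and Koren (2022) asked whether this factor can be removed. We show that the answer depends on the regularity of the mirror map. For arbitrary mirror maps it cannot be removed. Among methods built from gradient and mirror steps, the optimal error under $\mathrm{poly}(T)/n$ stability is $\min\{1,\log^2 n/T^2\}$, up to powers of $\log T$. If the mirror map has a Hölder-continuous Jacobian, as on the simplex and on $\ell_p$ balls, the dependence on $n$ disappears. Our algorithm NM-DT, which nests momentum steps driven by a damped gradient tracker, has error $O(\log^3T/T)$ and stability $O(T/n)$ for all $n$. Plain mirror descent does not suffice: its worst-case stability on the simplex is $\exp(\Theta(T^{1/3}))/n$.

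## 1 Introduction

Uniform stability is a standard route to dimension-free generalization bounds [Bousquet and Elisseeff, 2002]. It has been studied mostly in Euclidean space. There a gradient step on a smooth convex function is non-expansive, so gradient descent is stable at no cost [Hardt et al., 2016]. Momentum is stable on quadratics [Chen et al., 2018] and under suitable step sizes [Lei et al., 2026], but Nesterov's method can be exponentially unstable [Yuan and Ma, 2020; Attia and Koren, 2021].

In other norms, two difficulties arise.

- *Mirror steps can be expansive* [Asi et al., 2021]. The Euclidean argument therefore fails. To our knowledge, it was not known whether mirror descent on the simplex is $\mathrm{poly}(T)/n$-stable.
- *The known remedy ties the running time to the sample size.* One regularizes the risk and solves the new problem to accuracy about $1/n$ [Attia and Koren, 2022; Vary et al., 2025; see also Zhang et al., 2023]. In a general norm, Attia and Koren obtain error $O(\log n/T)$ and stability $O(T/n)$. For fixed $T$, this error bound becomes vacuous as $n$ grows.

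Attia and Koren [2022] ask whether the logarithm can be removed from their Euclidean and general-geometry methods. We treat the general-geometry question.

Our algorithm resembles the decentralized method GT-DSUM of Du and Ni [2023], whose local momentum steps follow a damped mixture of the fresh gradient and a frozen gradient tracker. We use a similar mixture on a single machine, where it defines a local problem that is much better conditioned than the original. Solving the local problems recursively gives a warm start that is only mildly unstable. A final tracking phase then removes the remaining instability.

Our **main contributions** are as follows.

- We design NM-DT. For mirror maps with a Hölder Jacobian, it has error $O(\log^3T/T)$ and stability $O(T/n)$. Neither the algorithm nor its error bound involves $n$ (Theorem 1).
- We answer the question negatively for general mirror maps. No method built from gradient and mirror steps has both a polynomial rate independent of $n$ and $\mathrm{poly}(T)/n$ stability. The lower bound is tight up to powers of $\log T$ (Theorem 2).
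- We determine the stability of entropic mirror descent up to constants in the exponent (Theorem 3).

## 2 The Nested Momentum Paradigm

We first fix notation and state the momentum rule that we use. We then give two algorithms and state the results.

### 2.1 Notation and Preliminary

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm and $|v|_A=\langle v,Av\rangle^{1/2}$. Let $\mathcal X$ be compact and convex with diameter at most $B$. Let $R$ be lower semicontinuous and $1$-strongly convex on $\mathcal X$. Define

$$R^*(\theta)=\max_{x\in\mathcal X}\{\langle\theta,x\rangle-R(x)\},\qquad \Phi=\nabla R^*,\qquad x_0=\Phi(0).$$

We call $\Phi$ the mirror map. A sample $S=(\xi_1,\dots,\xi_n)$ has empirical risk $f_S=\frac1n\sum_iF(\cdot\,;\xi_i)$. We assume $R(u)-R(x_0)\le D^2$ for some minimizer $u$ of $f_S$ on $\mathcal X$. The *error* of an output $\hat x$ is $\mathbb Ef_S(\hat x)-f_S(u)$.

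**Definition 1 (Uniform stability).** An algorithm is $\epsilon$-uniformly stable if $|\mathbb EF(\hat x(S);\xi)-\mathbb EF(\hat x(S');\xi)|\le\epsilon$ for every $\xi$ and all $S,S'$ that differ in one example.

Our algorithms minimize $f+R$ over $\mathcal X$, where $f$ is convex and $\kappa$-smooth. The solution satisfies $x^*=\Phi(\theta^*)$ with $\theta^*=-\nabla f(x^*)$. Thus $-\theta$ acts as a gradient tracker.

The unified momentum rule of Yan et al. [2018], used by Du and Ni [2023], is equivalent to a heavy-ball step whose gradient is evaluated at an adjustable look-ahead point. We use the following mirror analogue, with damping $\tau\in(0,1)$ and look-ahead $z\in\mathcal X$:

$$\theta^+=(1-\tau)\theta-\tau\nabla f\big((1-\tau)x+\tau z\big),\qquad x^+=(1-\tau)x+\tau\Phi(\theta^+).\tag{1}$$

The explicit choice $z=\Phi(\theta)$ is accelerated mirror descent in the style of Tseng [2008]. The implicit choice $z=\Phi(\theta^+)$ is a contracting proximal step in the style of Doikov and Nesterov [2020].

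### 2.2 DT Algorithm

Damped tracking (DT) moves the tracker a fraction $\lambda$ toward the current gradient. It is the dual-averaging form of the regularized method of Attia and Koren [2022].

> **Algorithm 1:** DT$(f,\kappa,\theta_0,N)$
>
> 1. Set $\lambda=1/(1+\kappa)$.
> 2. For $t=0,\dots,N-1$, set $\theta_{t+1}=(1-\lambda)\theta_t-\lambda\nabla f(\Phi(\theta_t))$.
> 3. Return $\theta_N$.

We will show that DT contracts perturbations of any size once it is close to $\theta^*$, where the mirror map is almost linear. The difficulty is to get there without amplifying perturbations too much.

### 2.3 NM-DT Algorithm

The implicit form of (1) amounts to minimizing $f_k+R$, where

$$f_k(z)=f\big((1-\tau)x_k+\tau z\big)-(1-\tau)\langle\theta_k,z\rangle.\tag{2}$$

The gradient of $f_k$ is $\tau g+(1-\tau)y$, where $g$ is a fresh gradient of $f$ and $y=-\theta_k$ is the frozen tracker. This is the local direction of GT-DSUM. Since $f_k$ is $\tau^2\kappa$-smooth, we can recurse.

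> **Algorithm 2:** NM-DT$(f,\kappa)$, with a global integer $\ell$, $\tau=1/(12\ell)$ and $K=72\ell^2$
>
> 1. Set $\theta_0=-\nabla f(x_0)$.
> 2. If $\kappa\le1/2$, apply $\theta\leftarrow-\nabla f(\Phi(\theta))$ to $\theta_0$ for $9\ell$ steps and return the result.
> 3. For $k=0,\dots,K-1$, set $\theta_{k+1}=\text{NM-DT}(f_k,\tau^2\kappa)$ and $x_{k+1}=(1-\tau)x_k+\tau\Phi(\theta_{k+1})$.
> 4. Return DT$\big(f,\kappa,-\nabla f(\Phi(\theta_K)),N\big)$ with $N=\lceil2(1+\kappa)\ell(K+1)\rceil$.

Momentum is what makes the recursion affordable. The number of calls is proportional to $1/\tau$, while the condition number of each call is proportional to $\tau^2$.

### 2.4 Theoretical Analysis

All proofs are in the Appendix.

**Assumption 1 (Smooth convex losses).** Each $F(\cdot\,;\xi)$ is convex and $L$-smooth on an open convex neighborhood of $\mathcal X$, and $\|\nabla F(x;\xi)\|_*\le G$ on $\mathcal X$.

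**Assumption 2 (Regular mirror map).** The Hessian of $R^*$ exists, and for some $Q>0$ and $\gamma\in(0,1]$,
$$\big\|(\nabla^2R^*(\theta)-\nabla^2R^*(\theta'))v\big\|\le Q\|\theta-\theta'\|_*^\gamma\,\|v\|_*\quad\text{for all }\theta,\theta',v.$$

#### Convergence and Stability of NM-DT

**Theorem 1.** Let Assumptions 1 and 2 hold. For $\bar\kappa\ge1$, set
$$\rho=(8Q\bar\kappa^2)^{-1/\gamma},\qquad \ell=\big\lceil\log\big(16\bar\kappa\max\{1,B/\rho,B/D\}\big)\big\rceil.$$
Then $\hat x=\Phi\big(\text{NM-DT}(\bar\kappa f_S/L,\bar\kappa)\big)$ uses at most $2880\,\bar\kappa\ell^3$ gradients. For every $n$, its error is at most $2LD^2/\bar\kappa$, and it is $10G^2\bar\kappa/(Ln)$-uniformly stable.

**Remark 1.** With a budget of $T$ gradients, the error is $O(LD^2\ell^3/T)$ and the stability is $O(G^2T/(Ln))$. For fixed $Q,\gamma,B,D$, we have $\ell=O(\log T)$.

#### Lower Bound for General Mirror Maps

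**Definition 2 (Mirror method).** A mirror method starts from the primal vector $x_0$. It may perform the following operations.

- Form linear combinations of known primal vectors, or of known dual vectors.
- Evaluate $(f_S,\nabla f_S)$ at a known primal vector in $\mathcal X$, at most $T$ times.
- Evaluate $(R^*,\Phi)$ at a known dual vector, or obtain the value and a subgradient of $R$ at a known primal vector in $\mathcal X$, any finite number of times.

It outputs a known primal vector in $\mathcal X$. Its choices may depend on random bits, on $n,T,L,G,D$, on the returned values, and on all pairings between known dual and primal vectors.

This class contains mirror descent, dual averaging, their accelerated and restarted forms, the general-geometry method of Attia and Koren, and NM-DT. Dragomir et al. [2022] use a related model with a worst-case regularizer.

**Theorem 2.** Let $L=16$, $G=30$, $D=1$, $\Lambda\ge T\ge2$ and $n\ge(3T+6)^4$. Suppose a mirror method has error at most $\varepsilon$ and is $\Lambda/n$-uniformly stable, for every geometry of Section 2.1 and every loss satisfying Assumption 1. Then, for an absolute constant $c>0$,
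$$\varepsilon\ \ge\ \frac{c}{\log^2\Lambda}\,\min\Big\{\frac{\log n}{T},\ \frac1{\log T}\Big\}^2.$$

**Remark 2.** Error $O(1/T)$ together with stability $O(T/n)$ is therefore impossible once $\log n\gg\sqrt T\log T$. For $n\ge e^T$, stability $\mathrm{poly}(T)/n$ forces error $\Omega(1/\log^4T)$. Conversely, the explicit form of (1) has error $O(\min\{1,\log^2n/T^2\})$ and stability $O(T^2/n)$, as shown in Appendix A.

**Remark 3.** The hard norm is Euclidean in coordinates that the method cannot see. Theorem 2 rules out procedures that work from an arbitrary given $R$. It does not cover procedures that inspect the whole norm and design a new regularizer.

#### Stability of Mirror Descent

**Theorem 3.** On the simplex with the $\ell_1$ norm, let $x_0$ be uniform and $x_{t+1}\propto x_t\exp(-\nabla f_S(x_t)/L)$. There are absolute constants $c,C>0$ such that:

(a) Under Assumption 1, if a minimizer $u$ of $f_S$ has $\mathrm{KL}(u\|x_0)\le D^2$ with $D\ge1$, then every neighboring sample $S'$ satisfies
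$$\|x_T(S)-x_T(S')\|_1\le\frac{4GT}{Ln}\exp\big(C(D^2T)^{1/3}\big).$$

(b) For every large $T$, there are a dimension and a loss with $L=1$ and $G=3$ for which the following holds. For all large $n$, some neighbors $S,S'$ as in (a), with $D=1$, satisfy
$$\sup_\xi|F(x_T(S);\xi)-F(x_T(S');\xi)|\ge\exp(cT^{1/3})/n.$$

## 3 Evaluation

Our evaluation is analytical. We check Assumption 2 on the two families of domains considered by Attia and Koren, and then compare guarantees.

**Simplex.** For the entropy, $\nabla^2R^*(\theta)=\mathrm{diag}(x)-xx^\top$ with $x=\Phi(\theta)$. Hence $Q=3$, $\gamma=1$ and $B=2$. NM-DT has error $O(L\log d\,\log^3T/T)$.

**$\ell_p$ balls, $1<p<2$.** Let $q=p/(p-1)$ and $R(x)=-(q-1)(1-\|x\|_p^p)^{1/p}$. Then $R^*(\theta)=\|w\|_q$ with $w=(\theta,q-1)$. Put $\hat w=w/\|w\|_q$ and $v_i=\mathrm{sign}(\hat w_i)|\hat w_i|^{q-1}$. The Hessian of $\|w\|_q$ is
$$\frac{q-1}{\|w\|_q}\Big(\mathrm{diag}(|\hat w_i|^{q-2})-vv^\top\Big).$$
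By Hölder's inequality and $\|w\|_q\ge q-1$, the function $R^*$ is $1$-smooth. So $R$ is $1$-strongly convex, and we may take $D^2=q-1$.

The prefactor, $\hat w$ and $v$ are bounded Lipschitz functions of $\theta$. The map $\hat w\mapsto(|\hat w_i|^{q-2})_i$ into $\ell_{q/(q-2)}$ is Hölder with exponent $\min\{1,q-2\}$. Thus Assumption 2 holds with constants depending only on $p$, and the error is $O_p(L\log^3T/T)$.

**Comparison.** The table suppresses the problem constants.

| Method | Geometry | Error | Stability |
|---|---|---|---|
| Gradient descent | Euclidean | $1/T$ | $T/n$ |
| Attia and Koren [2022] | any | $\log n/T$ | $T/n$ |
| Regularized acceleration | any | $\log^2n/T^2$ | $T^2/n$ |
| Mirror descent (Theorem 3) | simplex | $1/T$ | $e^{\Theta(T^{1/3})}/n$ |
| **NM-DT (Theorem 1)** | Assumption 2 | $\log^3T/T$ | $T/n$ |
| **Lower bound (Theorem 2)** | worst mirror map | $\min\{1,\log^2n/T^2\}/\log^4T$ | $\mathrm{poly}(T)/n$ |

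NM-DT improves on the rate of Attia and Koren when $\log n\gg\log^3T$. It improves on regularized acceleration when $\log n\gg\sqrt T\log^{3/2}T$. When $n$ is polynomial in $T$, regularized acceleration remains faster.

## 4 Conclusion

The sample size cannot be removed from the rate of stable mirror methods in general. It can be removed when the mirror map has a Hölder Jacobian, by nesting momentum steps on damped local problems. We have not determined whether the remaining factor $\log^3T$ is necessary on the simplex or on $\ell_p$ balls.

## A Prerequisite

We use the following standard facts. Symbols introduced in Appendices D and E are local to them.

- **Fact 1.** The map $\Phi$ is $1$-Lipschitz, $\theta\in\partial R(\Phi(\theta))$, and
$$\tfrac12\|\Phi(\theta)-\Phi(\theta')\|^2\le R^*(\theta)-R^*(\theta')-\langle\theta-\theta',\Phi(\theta')\rangle\le\tfrac12\|\theta-\theta'\|_*^2.$$
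- **Fact 2.** If $A=\nabla^2R^*(\theta)$, then $\|Av\|\le|v|_A\le\|v\|_*$. If $H$ is a Hessian of a convex $\kappa$-smooth function, then $\|Hx\|_*^2\le\kappa\langle Hx,x\rangle$ and $0\preceq A^{1/2}HA^{1/2}\preceq\kappa I$. These follow from Cauchy–Schwarz.
- **Fact 3.** To compare runs of NM-DT or mirror descent on neighbors $S,S'$, we may differentiate along $f_s=(1-s)f_S+sf_{S'}$, for which $\|\partial_s\nabla f_s\|_*\le2G/n$. We may assume the losses are $C^2$, because mollification preserves convexity and smoothness and the outputs converge as the mollifier shrinks. A dot denotes $d/ds$.
- **Fact 4** [Taylor et al., 2017]. If triples $(x_i,g_i,f_i)$ satisfy $f_i-f_j-\langle g_j,x_i-x_j\rangle\ge|g_i-g_j|^2/8$ for all $i,j$, then some convex function, $4$-smooth in $|\cdot|$, has these values and gradients. This also holds for infinite families. Indeed, $\sup_j\{f_j+\langle g_j,\cdot-x_j\rangle+|g_j|^2/8\}$ is attained by $j=i$ at $x_i-g_i/4$, so its Moreau envelope with parameter $1/4$ interpolates.

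For the problem $\min(f+R)$, define the non-negative convex functions
$$\bar f(x)=f(x)-f(x^*)+\langle\theta^*,x-x^*\rangle,\qquad b(\theta)=R^*(\theta)-R^*(\theta^*)-\langle\theta-\theta^*,x^*\rangle,$$
and let $\mathcal E(x,\theta)=\bar f(x)+b(\theta)$.

**Lemma 1 (Tracker step).** Let $y\in\mathcal X$, $\theta^+=(1-\tau)\theta-\tau\nabla f(y)$ and $z^+=\Phi(\theta^+)$. Then
$$b(\theta^+)\le(1-\tau)b(\theta)-\tau\langle\nabla\bar f(y),z^+-x^*\rangle-\tfrac{1-\tau}2\|z^+-\Phi(\theta)\|^2.$$

*Proof.* Fact 1 gives $b(\theta)\ge b(\theta^+)+\langle\theta-\theta^+,z^+-x^*\rangle+\frac12\|z^+-\Phi(\theta)\|^2$. Multiply by $1-\tau$ and substitute $(1-\tau)(\theta-\theta^+)=\tau(\theta^+-\theta^*+\nabla\bar f(y))$. Finally, $\langle\theta^+-\theta^*,z^+-x^*\rangle\ge b(\theta^+)$ by convexity. ∎

**Lemma 2 (Momentum step).** Step (1) satisfies $\mathcal E(x^+,\theta^+)\le(1-\tau)\mathcal E(x,\theta)$ if it is implicit, or if it is explicit and $\kappa\tau^2\le1-\tau$.

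*Proof.* Let $y=(1-\tau)x+\tau z$. Smoothness and convexity give
$$\bar f(x^+)\le(1-\tau)\bar f(x)+\tau\langle\nabla\bar f(y),z^+-x^*\rangle+\tfrac{\kappa\tau^2}2\|z^+-z\|^2.$$
Add Lemma 1. In both cases the two squared terms have a non-positive sum. ∎

This yields the upper bound in Remark 2. Fix $L,G,B,D$ and take $f=\kappa f_S/L$ with $\kappa\ge1$. Start from $(x_0,-\nabla f(x_0))$, where $\mathcal E\le\kappa^2B^2$, and use $\tau=1/(2\sqrt\kappa)$. After $O(\sqrt\kappa\log(\kappa n))$ explicit steps, $\Phi(\theta)$ is within $1/n$ of $x^*$. The point $x^*$ has error at most $LD^2/\kappa$, and by strong convexity it moves by at most $2G\kappa/(Ln)$ between neighbors. Take $\kappa\asymp T^2/\log^2n$, or output $x_0$ if this is below $1$.

## B Proof of DT

The convergence part of the next lemma follows Lu et al. [2018]. The idea of following derivatives through a convergent iteration goes back to Gilbert [1992]. Here the Hessians of $f$ need not be close to one another.

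**Lemma 3 (Local contraction).** Let $1/2\le\kappa\le\bar\kappa$ and $\zeta=\|\theta_0-\theta^*\|_*$. The iterates $x_t=\Phi(\theta_t)$ of DT satisfy
$$\|\theta_t-\theta^*\|_*\le2\kappa(1-\lambda/2)^t\zeta.\tag{3}$$
Suppose also that Assumption 2 holds, $2\kappa\zeta\le\rho$, and $\|\partial_s\nabla f\|_*\le\eta$ on $\mathcal X$. Then
$$\max\big\{\|\dot x_t\|,\ \|\dot\theta_t\|_*/(2\kappa)\big\}\le2(1-\lambda/2)^t\|\dot\theta_0\|_*+4\eta.\tag{4}$$

*Proof.* Apply Lemma 1 with $\tau=\lambda$ and $y=x_t$. We have $1-\lambda=\lambda\kappa$ and
$$\langle\nabla\bar f(x_t),x_{t+1}-x^*\rangle+\tfrac\kappa2\|x_{t+1}-x_t\|^2\ge\bar f(x_{t+1})\ge0.$$
Hence $b(\theta_{t+1})\le(1-\lambda)b(\theta_t)$, and Fact 1 gives $\|x_t-x^*\|\le(1-\lambda/2)^t\zeta$. Now (3) follows by induction from
$$\|\theta_{t+1}-\theta^*\|_*\le(1-\lambda)\|\theta_t-\theta^*\|_*+\lambda\kappa\|x_t-x^*\|.$$

Let $A=\nabla^2R^*(\theta^*)$, $A_t=\nabla^2R^*(\theta_t)$ and $H_t=\nabla^2f(x_t)$. By (3) and the choice of $\rho$, the operator norm of $A_t-A$ is at most $1/(8\kappa^2)$. Put $a_t=|\dot\theta_t|_A$ and $c_t=\|\dot\theta_t\|_*$. Differentiating DT gives
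$$\dot\theta_{t+1}=\big((1-\lambda)I-\lambda H_tA\big)\dot\theta_t-\lambda r_t,\qquad\|r_t\|_*\le\eta+\frac{c_t}{8\kappa}.$$
By Fact 2, the matrix $(1-\lambda)I-\lambda A^{1/2}H_tA^{1/2}$ has spectrum in $[0,1-\lambda]$. Therefore
$$a_{t+1}\le(1-\lambda)a_t+\lambda\|r_t\|_*,\qquad c_{t+1}\le(1-\lambda)c_t+\lambda\kappa a_t+\lambda\|r_t\|_*.$$
Let $V_t=a_t+c_t/(2\kappa)$. Since $1+1/(2\kappa)\le2$, we obtain $V_{t+1}\le(1-\lambda/2)V_t+2\lambda\eta$. Finally, $V_0\le2c_0$ and $\|\dot x_t\|\le a_t+c_t/(8\kappa^2)\le V_t$. ∎

## C Proof of NM-DT

**Proof sketch.** The $K$ momentum steps reach the region where Lemma 3 applies. Each multiplies perturbations by at most $e^\ell$. DT removes the total factor $e^{\ell K}$ in $O(\kappa\ell K)$ steps.

**Lemma 4.** Let $f$ be convex and $\kappa$-smooth, with $\tau^2/2\le\kappa\le\bar\kappa$ and $\|\partial_s\nabla f\|_*\le\eta$ on $\mathcal X$. The output $\theta$ of NM-DT$(f,\kappa)$ and the point $x=\Phi(\theta)$ satisfy:

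1. $\|\theta-\theta^*\|_*\le Be^{-6\ell}$.
2. $\|\dot x\|\le5\eta$ and $\|\dot\theta\|_*\le10\bar\kappa\eta$.
3. At most $2880\,\kappa\ell^3$ gradients are used.

*Proof.* We induct on the recursion depth, using $e^\ell\ge16\bar\kappa$ throughout.

**Base case.** Let $\kappa\le1/2$. Each step at least halves the error, which starts at no more than $B/2$. The derivative obeys $\|\dot\theta^+\|_*\le\|\dot\theta\|_*/2+\eta$, so it never exceeds $2\eta$. The cost is at most $10\ell\le2880\kappa\ell^3$.

**Accuracy.** Let $\kappa>1/2$ and $\mathcal E_k=\mathcal E(x_k,\theta_k)$. By Fact 1, $\mathcal E_0\le\bar\kappa^2B^2\le e^{2\ell}B^2$. Minimizing $f_k+R$ exactly performs the implicit step (1), and $\theta_{k+1}$ is within $Be^{-6\ell}$ of that step by induction. The function $\bar f$ is $\kappa B$-Lipschitz on $\mathcal X$, and $b$ is $B$-Lipschitz. So Lemma 2 gives
$$\mathcal E_{k+1}\le(1-\tau)\mathcal E_k+2\bar\kappa B^2e^{-6\ell}.$$
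Since $\tau K=6\ell$,
$$\mathcal E_K\le B^2e^{-4\ell}+\tfrac32\ell B^2e^{-5\ell}\le2B^2e^{-4\ell}.$$
Thus $\|\Phi(\theta_K)-x^*\|\le2Be^{-2\ell}$. DT then starts at a distance $\zeta$ from $\theta^*$ with
$$2\kappa\zeta\le4\bar\kappa^2Be^{-2\ell}\le\min\{B,\rho\}.$$
Claim 1 follows from (3), because $(1-\lambda/2)^N\le e^{-\ell(K+1)}$.

**Sensitivity.** Let $W_k=\kappa\|\dot x_k\|+\|\dot\theta_k\|_*+\eta$, so $W_0\le2\eta$. By (2), $\|\partial_s\nabla f_k\|_*\le W_k$ on $\mathcal X$. The induction hypothesis gives
$$W_{k+1}\le(1+15\bar\kappa)W_k\le e^\ell W_k.$$
The starting point of DT therefore has derivative of norm at most $2\bar\kappa W_K\le\frac12e^{\ell(K+1)}\eta$. Now (4) gives Claim 2.

**Cost.** Since $K\tau^2=1/2$, the recursive calls cost at most $1440\kappa\ell^3$. The other steps cost $N+2\le444\kappa\ell^3$. ∎

**Proof of Theorem 1.** Apply Lemma 4 with $f=\bar\kappa f_s/L$ and $\eta=2G\bar\kappa/(Ln)$. Integrating over $s$ gives $\|\hat x(S)-\hat x(S')\|\le10G\bar\kappa/(Ln)$, which proves stability.

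Since $\theta\in\partial R(\hat x)$,
$$(f+R)(\hat x)-(f+R)(x^*)\le\langle\nabla f(\hat x)+\theta,\hat x-x^*\rangle\le(\bar\kappa+1)B^2e^{-12\ell}\le D^2.$$
Also $(f+R)(x^*)\le(f+R)(u)$ and $R(u)-R(\hat x)\le D^2$. Hence $f(\hat x)-f(u)\le2D^2$, which is the error bound. ∎

## D Proof of the Lower Bound

**Proof sketch.** We build two neighboring samples on which the method sees the same quadratic. Its mean output is then described by a residual polynomial $P$. Between the two runs, the gradient and the mirror map each multiply differences by a complex number $s$. Stability therefore bounds $P(s^2)$ at almost every angle. This forces $P$ to behave near zero like a polynomial of degree $O(\log\Lambda)$.

**The quadratic.** Set
$$h=\frac1{100}\min\Big\{\frac{\log n}T,\frac1{\log T}\Big\},\qquad r=\frac{h^2}8.$$
Let $J$ be the least positive integer with $2^J\ge3000\Lambda^2(J+1)$, so $J=O(\log\Lambda)$.

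Let $H_1=\frac r4\,\mathrm{tridiag}(-1,2,-1)$ have order $2J+1$, and let $p_1$ be the unit vector proportional to $(1-\frac i{2J+2})_i$. By Nesterov [2004, Theorem 2.1.7], every real polynomial $P$ with $P(0)=1$ and degree at most $J$ satisfies
$$|P(H_1)p_1|_{H_1}^2\ge\frac{3r}{16(J+1)^2}.\tag{5}$$

Let $H_2$ be diagonal with entries $t_i=\sin^2\frac{(2i-1)\pi}{4(T+2)}$ for $i=1,\dots,T+2$, and let $p_2=\mathbf 1/\sqrt{T+2}$. Put $H=H_1\oplus H_2$ and $p=p_1\oplus p_2\in\mathbb R^m$. Then $0\prec H\preceq I$ and $|p|^2=2$.

Expand a real polynomial $P(t)$ of degree at most $T+1$ in Chebyshev polynomials of $1-2t$. By discrete orthogonality and $\sqrt{t_1}\ge1/(2T+4)$, each coefficient has modulus at most $4(T+2)|P(H)p|_H$. At $t=s^2$, the $k$-th basis polynomial equals $\cos(2k\arcsin s)$. Hence, for complex $|s|\le2h$,
$$|P(s^2)|\le\Gamma\,|P(H)p|_H,\qquad\Gamma=4(T+2)^2e^{5(T+1)h}\le\min\{n/2,\ e^{3T}\}.\tag{6}$$

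**Two embeddings.** Fix $s\in\Omega=\{s\in\mathbb C:0<|s|\le2h,\ \operatorname{Re}s\ge2|s|^2\}$. Define a real-linear map $\Psi:\mathbb R^m\to\mathbb C$ by $\Psi(P(H)p)=P(s^2)/n$ for $\deg P\le T+1$, and by zero on the orthogonal complement of these vectors. It is well defined by (6), and its operator norm is at most $1/2$. On $\mathcal K=\{P(H)p:\deg P\le T\}$,
$$\Psi Hy=s^2\Psi y,\qquad|\Psi y|\le\tfrac12|y|_H.$$

View $\mathbb C$ as a Euclidean plane. For $\sigma=\pm1$, define primal and dual embeddings into $\mathbb R^m\oplus\mathbb C$ by
$$U_\sigma y=(y,\ \sigma s\Psi y),\qquad V_\sigma\theta=\big(\theta-\Psi^\top(\bar s\,\Psi\theta),\ \sigma\Psi\theta\big).$$
They satisfy
$$\langle V_\sigma\theta,U_{\sigma'}y\rangle=\langle\theta,y\rangle-(1-\sigma\sigma')\langle\Psi\theta,s\Psi y\rangle.\tag{7}$$

**Lemma 5 (Joint interpolation).** There are convex functions $\phi,\psi$, both $4$-smooth in $|\cdot|$, such that for all $y\in\mathcal K$ and both signs,
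$$\phi(U_\sigma y)=\tfrac12|y|_H^2,\quad\nabla\phi(U_\sigma y)=V_\sigma Hy,\qquad\psi(V_\sigma y)=\tfrac12|y|^2,\quad\nabla\psi(V_\sigma y)=U_\sigma y.$$

*Proof.* For $a,a'\in\mathbb C$, put $a_\pm=(a\pm a')/2$. Then
$$\langle a,sa'\rangle\ge\operatorname{Re}s\,(|a_+|^2-|a_-|^2)-2|s||a_+||a_-|\ge|s|^2|a_+|^2-2|a_-|^2.\tag{8}$$
We check Fact 4 for a pair $(y,\sigma),(y',\sigma')$. Write $\Delta=y-y'$, and call the left side of the inequality in Fact 4 the gap.

Suppose $\sigma=\sigma'$. The gaps for $\psi$ and $\phi$ are $\frac12|\Delta|^2$ and $\frac12|\Delta|_H^2$. The squared gradient differences are at most $2|\Delta|^2$ and $2|\Delta|_H^2$.

Suppose $\sigma\ne\sigma'$. By (7) and (8), the gap for $\psi$ is
$$\tfrac12|\Delta|^2+2\langle\Psi y,s\Psi y'\rangle\ge\tfrac14|\Delta|^2+\tfrac12|s\Psi(y+y')|^2.$$
Its squared gradient difference is $|\Delta|^2+|s\Psi(y+y')|^2$. For $\phi$, apply (8) with $a=s\Psi y$ and $a'=s\Psi y'$. The gap is
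$$\tfrac12|\Delta|_H^2+2\langle a,sa'\rangle\ge\tfrac14|\Delta|_H^2+\tfrac12|\Psi H(y+y')|^2.$$
Its squared gradient difference is at most $2|\Delta|_H^2+|\Psi H(y+y')|^2$. Fact 4 applies in every case. ∎

**The instance.** Let $\|x\|=|x|/2$ and $\mathcal X=\{\psi^*\le1\}$, and let $R$ be the restriction of $\psi^*$ to $\mathcal X$. Then $R$ is $1$-strongly convex, $x_0=0$, $D=1$, and $|x|\le\sqrt8$ on $\mathcal X$. The losses $F(x;\xi)=\phi(x)-\langle\xi,x\rangle$ with $|\xi|\le3$ satisfy Assumption 1 with $L=16$ and $G=30$.

Write $V_\sigma Hp=(v_0,\sigma s^2/n)$, where $|v_0|<2$. Let $S_\sigma$ contain $n-1$ copies of $(v_0,0)$ and one copy of $(v_0,\sigma s^2)$. These two samples are neighbors. For $y\in\mathcal K$,
$$f_{S_\sigma}(U_\sigma y)=\tfrac12|y-p|_H^2-\tfrac12|p|_H^2,\qquad\nabla f_{S_\sigma}(U_\sigma y)=V_\sigma H(y-p).$$
Moreover, $\psi^*(U_\sigma y)=\frac12|y|^2$, with subgradient $V_\sigma y$. The oracle returns this subgradient. The optimality condition on $\mathcal X$ gives
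$$\Phi(V_\sigma y)=\min\{1,\sqrt2/|y|\}\,U_\sigma y.$$
The point $U_\sigma p$ lies in $\mathcal X$ and minimizes $f_{S_\sigma}$.

By induction, after $t$ gradient calls every known vector is $U_\sigma y$ or $V_\sigma y$ with $y\in\mathrm{span}\{Hp,\dots,H^tp\}$. By (7), none of the values and pairings seen by the method depends on $s$ or $\sigma$. So the output is $U_\sigma\hat y$, where the law of $\hat y$ is independent of $(s,\sigma)$ and $|\hat y|\le\sqrt2$.

Write $\mathbb E\hat y=p-P(H)p$, with $P(0)=1$ and $\deg P\le T$. Jensen's inequality gives
$$\varepsilon\ge\tfrac12|P(H)p|_H^2.\tag{9}$$
The expected value of $\phi$ at the output is the same in both runs, and the mean outputs differ by $(0,\,2s(1-P(s^2))/n)$. Stability therefore gives $6|s||1-P(s^2)|\le\Lambda$ for every $s\in\Omega$.

**Proof of Theorem 2.** The odd polynomial $v(s)=sP(s^2)$ satisfies $|v|\le\Lambda$ on $\Omega\cup(-\Omega)$. By (6) and $|P(H)p|_H\le3$, it satisfies $|v|\le e^{3T}$ for $|s|\le2h$.

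Let $w=4h^2$, and consider the rectangle $|\operatorname{Re}s|\le w$, $|\operatorname{Im}s|\le h$. Its vertical sides lie in $\Omega\cup(-\Omega)$. On its boundary,
$$\log|v(s)|\le\log\Lambda+3\sqrt2\,T\,\frac{\cos\frac{\pi\operatorname{Re}s}{4w}\,\cosh\frac{\pi\operatorname{Im}s}{4w}}{\cosh\frac{\pi h}{4w}}.$$
The right side is harmonic and the left side is subharmonic, so the bound also holds inside. For $|\operatorname{Im}s|\le h/2$, the last term is at most $9Te^{-\pi/(32h)}\le1$.

The part of the disc $|s|\le h/2$ outside the rectangle lies in $\Omega\cup(-\Omega)$. Hence $|v|\le e\Lambda$ on the whole disc. Since $1/h\le100\Lambda$, we get $|P(t)|\le600\Lambda^2$ on the circle $|t|=2r$.

Let $P_J$ be the Taylor polynomial of $P$ of degree $J$. Cauchy's estimates give
$$|P-P_J|\le600\Lambda^22^{-J}\le\frac1{5(J+1)}\quad\text{on }[0,r].$$
Applying (5) to $P_J$,
$$|P(H)p|_H\ge\Big(\frac{\sqrt3}4-\frac15\Big)\frac{\sqrt r}{J+1}\ge\frac{\sqrt r}{5(J+1)}.$$
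By (9), $\varepsilon\ge h^2/(400(J+1)^2)$. ∎

## E Proof for Mirror Descent

### E.1 Upper Bound

Scale so that $L=1$. We may assume $GT\le n$, since otherwise the claim is trivial. Run mirror descent on $f_s$. The standard one-step inequality is
$$f_s(x_{t+1})-f_s(y)\le\mathrm{KL}(y\|x_t)-\mathrm{KL}(y\|x_{t+1}).$$
Let $h_t=|\sqrt{x_{t+1}}-\sqrt{x_t}|\le\sqrt2$. Taking $y=x_t$ gives
$$h_t^2\le\mathrm{KL}(x_t\|x_{t+1})\le f_s(x_t)-f_s(x_{t+1}).$$
Taking $y=u$, and using $f_s(u)-f_s(x_T)\le4G/n$, gives
$$\sum_{t<T}t\,h_t^2\le\sum_{t=1}^T\big(f_s(x_t)-f_s(x_T)\big)\le6D^2.\tag{10}$$

Let $A_t=\mathrm{diag}(x_t)-x_tx_t^\top$ and $w_t=\min\{1,(D/(t+1))^{2/3}\}$. Define norms by $N_t(\varphi)^2=|\varphi|_{A_t}^2+\frac{w_t}2\|\varphi\|_\infty^2$. The derivative of the dual iterate obeys
$$\dot\theta_{t+1}=\dot\theta_t-v_t-e_t,\qquad v_t=\nabla^2f_s(x_t)A_t\dot\theta_t,\qquad\|e_t\|_\infty\le2G/n.$$
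Fact 2 and Young's inequality give
$$|\dot\theta_t-v_t|_{A_t}^2\le|\dot\theta_t|_{A_t}^2-\|v_t\|_\infty^2,\qquad\|\dot\theta_t-v_t\|_\infty^2\le(1+w_t)\|\dot\theta_t\|_\infty^2+\frac2{w_t}\|v_t\|_\infty^2.$$
Since $|\varphi|_{A_t}$ is the standard deviation of $\varphi$ under $x_t$, we also have $|\varphi|_{A_{t+1}}\le|\varphi|_{A_t}+2h_t\|\varphi\|_\infty$. Therefore
$$N_{t+1}(\dot\theta_{t+1})\le\Big(1+\frac{3h_t}{\sqrt{w_t}}\Big)\Big(\sqrt{1+w_t}\,N_t(\dot\theta_t)+\frac{4G}n\Big).$$

Now $\sum_{t<T}w_t\le3(D^2T)^{1/3}$. In $\sum_{t<T}h_t/\sqrt{w_t}$, the terms with $t+1\le D$ contribute at most $\sqrt2\min\{D,T\}\le\sqrt2(D^2T)^{1/3}$. By Cauchy–Schwarz and (10), the others contribute at most
$$D^{-1/3}\,(12D^2)^{1/2}\Big(\sum_{t\le T}t^{-1/3}\Big)^{1/2}=O\big((D^2T)^{1/3}\big).$$
Since $\dot\theta_0=0$ and $\|\dot x_T\|_1\le N_T(\dot\theta_T)$, part (a) follows. ∎

### E.2 Lower Bound

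Pairs of coordinates gain mass one after another. Each passes its perturbation, at least doubled, to the next pair while that pair is still light. Switching curvature on and off along a trajectory is a device of Attia and Koren [2021].

**Construction.** Let $k=\lfloor T^{1/3}/200\rfloor\ge2$, $M=1/(100k^2)$, $\nu=1/2000$ and $c=\nu M$. Use a reservoir coordinate and pairs $(j,\pm)$ for $j\le k$. Put
$$m_j=x_{j+}+x_{j-},\quad u_j=x_{j+}-x_{j-},\quad s_j=m_j/M,\quad r_j=u_j/8-u_{j+1}.$$
Start from $s_j=10^{-4j}$ and $u_j=0$, with the remaining mass in the reservoir. These weights are rational, so splitting coordinates into equal copies makes the start uniform. The splitting preserves the dynamics, the smoothness and the divergence to an evenly split minimizer.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[\frac13,\frac23]$ and to $0$ outside $(\frac14,\frac34)$. Any such function has $|\chi'|=O(\sqrt\chi)$. For small $\delta>0$, let
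$$\psi(r)=\tfrac12r^2-(|r|-\delta)_+^2+\tfrac12(|r|-2\delta)_+^2,$$
so that $0\le\psi\le\delta^2$ and $|\psi'|\le\delta$. Define
$$f(x)=\frac\nu2\sum_{j\le k}(m_j-M)^2+\frac1{10}\sum_{j<k}\Big[\chi(s_j)\psi(r_j)+(|r_j|-\delta)_+^2\Big].$$

For $j<k$, the terms with index $j$ form a $C^{1,1}$ function of $(m_j,r_j)$. Almost everywhere, its Hessian has first diagonal entry $\nu+O(\delta^2/M^2)$, second diagonal entry in $[\chi/10,1/5]$, and off-diagonal entry $O(\delta\sqrt\chi/M)$. For small $\delta$, it lies between $0$ and $\mathrm{diag}(4\nu,2/5)$. Hence $f$ is convex and $1$-smooth in $\ell_1$.

The point $m_j=M$, $u_j=0$ minimizes $f$, and its divergence from the start is at most $10Mk^2\le1$. Take $F(x;\xi)=f(x)-\langle\xi,x\rangle$ with $\|\xi\|_\infty\le1$, so $G=3$. Choose neighbors with $f_S=f$ and $f_{S'}=f-u_1/n$.

**The unperturbed run.** On $S$, every $u_j$ stays zero, every $s_j$ stays in $(0,1]$, and
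$$s_j^+=s_j\exp\big(c(1-s_j-z_t)\big).$$
Here $z_t\in[0,0.01]$, because the normalizing factor lies in $[1,1+ckM/2]$.

While $s_j\le3/4$, each step raises $\log s_j$ by between $0.24c$ and $c$. Once $s_j$ exceeds $3/4$, it stays above $3/4$. All $s_j$ exceed $3/4$ by time $40k/c\le T$.

While $s_j\le3/4$, we also have $s_j^+-s_j\ge0.24cs_j$. So the sum of $cs_j$ over this period is less than $4.2$. Each step raises $\log(s_{j+1}/s_j)$ by at most $cs_j$. Hence $s_{j+1}\le e^{4.2}10^{-4}s_j\le s_j/64$ throughout the period.

The windows $W_j=\{t:\frac14<s_j<\frac34\}$ are therefore disjoint and occur in order. At least $1/(2c)$ steps have $s_j\in[\frac13,\frac23]$, which gives
$$\sum_{t\in W_j}\chi(s_j)\,m_j\ge\frac1{6\nu}>320.\tag{11}$$

**Growth of the perturbation.** Differentiate the run on $f-\epsilon u_1$ at $\epsilon=0$. This is valid because $f$ is smooth near the unperturbed run. By symmetry, the derivative of the dual iterate equals $\pm\varphi_j$ on $(j,\pm)$, and $\dot u_j=m_j\varphi_j$.

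Every step adds $1$ to $\varphi_1$. All other changes occur inside the windows. During $W_j$, for $j<k$,
$$\varphi_j\leftarrow\varphi_j-\frac{\chi\,\dot r_j}{80},\qquad\varphi_{j+1}\leftarrow\varphi_{j+1}+\frac{\chi\,\dot r_j}{10},\qquad\dot r_j=\frac{m_j\varphi_j}8-m_{j+1}\varphi_{j+1}.$$
Thus $\varphi_j+\varphi_{j+1}/8$ does not decrease during $W_j$.

Suppose $\varphi_j=I>0$ when $W_j$ opens. At that time $\varphi_{j+1}=0$. Since $m_{j+1}\le m_j/64$, induction over the window shows that $\varphi_{j+1}\ge0$ and
$$\varphi_{j+1}^+\ge\varphi_{j+1}+\frac{\chi\,m_j}{320}\,(4I-\varphi_{j+1}).$$
By (11), $\varphi_{j+1}\ge4I(1-e^{-1})\ge2I$ when the window closes.

We have $\varphi_1\ge1$ when $W_1$ opens, so $\dot u_k\ge\frac34M2^{k-1}$ at time $T$. For large $n$, the values of $u_k$ on $S$ and $S'$ therefore differ by at least $M2^{k-2}/n$. One of the two test losses $f\pm u_k$ differs by at least as much. Since $M2^{k-2}=\exp(\Omega(T^{1/3}))$, part (b) follows. ∎
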